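\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\slope}{sl}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\title{What Multichoice Audits Cannot Certify:\\ Exact Implementation and False Fairness\\ near the Top of the Ladder}
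\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $n$ players acts at one of $m$ levels, with $m$ fixed. An anonymous audit of order $d$ examines $d$ players by name and the others through their census. Fried determined the kernel of these audits on real-valued games and showed that it vanishes exactly from order $n-\lceil n/m\rceil$. We study their image on yes/no rules. Take a nearly balanced census class, an order $d\le(1-1/m)n-C\sqrt{n\log n}$, and a lottery on the class with acceptance probabilities in $[1/n,1-1/n]$. For large $n$, the lottery's audit report is the report of a deterministic rule if and only if its entries are integers. In that case the lottery is a mixture of deterministic rules, each of which has exactly that report. The margin $\sqrt{n\log n}$ is optimal up to the constant. \emph{Fairness can therefore be forged}: there are monotone voting rules with no symmetry at all that look perfectly symmetric to every anonymous audit of order up to $(1-1/m)n-O(n^{0.525})$. So the order needed to certify anonymity is $(1-1/m-o(1))n$, asymptotically the order needed to recover an arbitrary game. The proof combines determinant estimates for Specht lattices with an exact rounding theorem for transitive group actions.
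\end{abstract}

\section{Introduction}

\subsection{The question}

Power indices and interaction indices are used to judge whether a rule treats its participants alike. With abstention or graded approval \cite{FZ}, a rule is a function on $\{0,\dots,m-1\}^n$. Fried \cite{Fried}, continuing his binary study \cite{Fried2}, organized the linear anonymous instruments for such functions into a ladder. Rung $d$ consists of the totals obtained by fixing the levels of $d$ named players and the census of the rest. He computed what each rung misses and proved that nothing is missed exactly when $d\ge n-\lceil n/m\rceil$. He also gave a three-voter rule in which all anonymous indices report a symmetry that is absent.

The ladder is a statement about a vector space, whereas a voting rule takes only the values $0$ and $1$. Fried notes that feasibility in discrete classes has to be established separately, and he leaves the theory for simple games open. The gap matters to an auditor, who is handed a report and wants to know what it proves. A blind game gives two rules with the same report. It does not give a rule with a \emph{prescribed} report, such as that of a perfectly fair procedure. Conceivably a moderate number of exact symmetry tests already forces a yes/no rule to be anonymous.

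We ask two questions. Which reports can a deterministic rule produce? And how high must an auditor climb before a symmetric report proves that the rule is symmetric?

\paragraph{Significance.}
Deciding whether a report is attainable means solving exponentially many linear equations in $0/1$ unknowns. We show that on the nearly balanced census classes, and away from the boundary of the cube, this integer program has no obstruction other than its linear relaxation and the integrality of its right-hand side. This remains true until within $O(\sqrt{n\log n})$ of the order at which the equations determine the unknowns. For auditing, it means that the restriction to monotone yes/no rules saves only $o(n)$ rungs. Table~\ref{tab:compare} compares this with earlier work.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & earlier & here ($m$ fixed, nearly balanced class of size $N$)\\
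\midrule
target lottery & constant or nearly so \cite{KLP} & any with values in $[1/n,1-1/n]$\\
independent constraints & below $N^{1/6}$ \cite{KLP} & up to $N/n^{O(1)}$\\
conclusion & solutions exist, and a count \cite{KLP} & the target is a mixture of solutions\\
order of false fairness & $1$ for $n=m=3$ \cite{Fried}; & $(1-1/m-o(1))n$, which is optimal\\
 & $cn$, $c$ small, for $m=2$ (via \cite{KLP}) & \\
\bottomrule
\end{tabular}
\caption{Exact realization of audit reports.}
\label{tab:compare}
\end{table}

\subsection{Results}

Throughout, $m\ge2$ is fixed and $n$ is large in terms of $m$. A census class is the set of profiles with a given number of players at each level.

\begin{enumerate}
\item \textbf{Implementation} (Theorem~\ref{thm:main}). Suppose no level holds more than $n/m+w$ players, where $w\ge\sqrt{n\log n}$, and let $d\le n-n/m-Cw$. A lottery on the class with integer order-$d$ readings and probabilities at least $e^{-w^2/n}$ away from $0$ and $1$ is a mixture of deterministic rules with those same readings. Already for $w=\sqrt{n\log n}$, these classes contain all but a fraction $m/n^2$ of all profiles.
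\item \textbf{Sharpness} (Theorem~\ref{thm:sharp}). At distance $c\sqrt{n\log n}$ from the top of the ladder the conclusion fails on the balanced class, for almost every integer report of a lottery with values in $[1/4,3/4]$.
\item \textbf{False fairness} (Theorem~\ref{thm:fair}). For every prime power $q$ with $n/m+C\sqrt{n\log n}\le q\le n$, some monotone voting rule has a fully symmetric report of order $n-q$ and is preserved by no nontrivial permutation of the voters. The least order that certifies anonymity is thus $(1-1/m)n-O(n^{0.525})$. The dependence on prime powers is real (Proposition~\ref{prop:primes}).
\item \textbf{Rounding} (Theorem~\ref{thm:round}). The engine is a rounding theorem for any transitive group action. It assumes a lower bound on the dimensions of most constituents and a determinant bound for the remaining ones. It does not assume that the kernel has short integer generators.
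\end{enumerate}

\subsection{A forged coin, concretely}

\begin{example}
Three voters cast one no, one abstention and one yes, in some order. Suppose these six ties are broken by a fair coin. Fixing one voter's ballot leaves two profiles, so every order-one reading equals $1$. Accepting exactly the three cyclic shifts of $(0,1,2)$ gives the same readings, and so does accepting exactly their mirror images. These are the tie-breaking rules in Fried's example \cite{Fried}. The coin is their average. A coin with bias $1/3$ has readings $2/3$, and no deterministic rule can imitate it. Our main theorem says that for large electorates, in the range described above, a fractional reading is the only possible obstacle.
\end{example}

\subsection{Technique, related work, and what is not claimed}

The proof has an arithmetic half and a probabilistic half. The first (Section~\ref{sec:arith}) shows that the integer functions on each rung, taken modulo those on lower rungs, form a very sparse lattice. The second (Section~\ref{sec:round}) deduces that a small random set of profiles has an abundant supply of integer relations. A set containing enough such samples can be cut exactly in half whenever parity allows. A lottery is then rounded one binary digit at a time.

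A deterministic rule with the report of a constant lottery is a design on a census class. For $m=2$ it is a simple $d$-design. These exist for every $d$ by Teirlinck \cite{Teirlinck}, and Keevash \cite{Keevash} settled existence for fixed block size and large $n$. The closest general theorem for growing $d$ is that of Kuperberg, Lovett and Peled \cite[Theorem~2.4]{KLP}. It needs the ground set to exceed the sixth power of the number of independent constraints, together with short integer generators of the kernel. Our halving step starts from the same Fourier integral as theirs. Exact implementation of lotteries in the manner of Birkhoff and von Neumann was developed by Budish, Che, Kojima and Milgrom \cite{BCKM} for bihierarchical constraints, a structure that audit constraints of general order lack. Bartholdi et al.\ \cite{Equitable} study fairness defined by a rule's symmetry group. Dhar, Mittal and Thomas \cite{DMT} use designs of strength one on a middle layer to build two-candidate rules that give voters equal power.

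\emph{Borrowed}: the ladder \cite{Fried}, Murphy's basis \cite{Murphy}, the James--Murphy determinant formula \cite{JM}, the canonical filtration of a lattice \cite{Grayson}, the reverse Minkowski theorem \cite{RS}, and digit-by-digit rounding \cite{LSV}. \emph{Not claimed}: an efficient construction, the best constant in front of $\sqrt{n\log n}$, or implementation on strongly unbalanced classes or for growing $m$.

\section{The lattice foundations}\label{sec:lattice}

\emph{This section collects known facts about lattices in the form in which they will be used.}

Logarithms are natural, and unmarked norms are Euclidean. For a lattice $L$, $\det L$ is its covolume in its span, $L^*$ is its dual, and $\slope L=(\det L)^{1/\rk L}$ is its \emph{slope}. The zero lattice has determinant $1$. A subspace $A\subseteq\R^X$ is \emph{rational} if it is spanned by $A_\Z=A\cap\Z^X$. In that case $\det A_\Z=\det(A^\perp)_\Z\ge1$, and $A_\Z^*$ is the orthogonal projection $P_A\Z^X$. Sublattices of any lattice satisfy
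\begin{equation}\label{eq:sub}
\det(L_1+L_2)\det(L_1\cap L_2)\le\det L_1\det L_2 .
\end{equation}
Hence, for $\tau>0$, the sublattices of $L$ minimizing $\det L'/\tau^{\rk L'}$ have a largest member $L^{[\tau]}$. It is primitive in $L$ and invariant under the isometries of $L$. It is one step of the canonical filtration \cite{Grayson}.

\begin{lemma}\label{lem:dense}
Let $P=L^{[\tau]}$.
\begin{enumerate}
\item[(i)] If $L'\subseteq L$ is not contained in $P$, then $j=\rk L'-\rk(L'\cap P)\ge1$ and $\det L'>\tau^j\det(L'\cap P)$.
\item[(ii)] If $L_1\subseteq L$, then $L_1^{[\tau]}\subseteq P$. Every $z\in L$ within distance $\tau$ of $\spn P$ lies in $P$.
\item[(iii)] If $P=L$, every nonzero sublattice of $L^*$ has slope at least $1/\tau$.
\item[(iv)] Suppose the isometries of $L$ act irreducibly on its span. Then $\slope L\le\slope L'$ for all nonzero $L'\subseteq L$, and $P=L$ whenever $\tau\ge\slope L$.
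\end{enumerate}
\end{lemma}

\begin{proof}
For (i), $L'+P$ is not a minimizer; apply \eqref{eq:sub}. The first part of (ii) follows by taking $L'=L_1^{[\tau]}$ in (i), and the second by comparing $P$ with $P+\Z z$. For (iii), the annihilator in $L^*$ of a primitive sublattice $L'$ has determinant $\det L'/\det L$. In (iv), $P$ is $0$ or $L$ for every $\tau$. This is impossible if $\slope L'<\tau<\slope L$, and $\tau\ge\slope L$ forces $P=L$.
\end{proof}

We use four further results.
\begin{itemize}
\item \emph{Reverse Minkowski} \cite{RS}. If $L$ has rank $k$ and all its sublattices have determinant at least $1$, then $\sum_{z\in L}e^{-\pi T^2\|z\|^2}\le3/2$ for $T=10(\log k+2)$.
\item \emph{Transference} \cite{Ban}. If all nonzero vectors of $L^*$ have length at least $1/\tau$, every point of $\spn L$ is within $\tau\rk L/2$ of $L$.
\item \emph{Pr\'ekopa--Leindler} \cite{Gardner}. If nonnegative integrable functions on a Euclidean space satisfy $h(\frac{x+y}2)^2\ge f(x)g(y)$ for all $x,y$, then $(\int h)^2\ge\int f\int g$.
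\item \emph{Matrix Chernoff} \cite{Tropp}. A sum of independent positive semidefinite $u\times u$ matrices, each of norm at most $b$, with mean $aI$, dominates $\frac a2I$ except with probability $ue^{-a/(8b)}$.
\end{itemize}

\section{Rules, lotteries and reports}\label{sec:setup}

\emph{Readings never mix different censuses, so we can work on one class at a time. Here we identify the integer points of the visible space and estimate its dimension.}

Except in Section~\ref{sec:round}, the letters $C,c$ denote positive constants depending only on $m$, which may change from line to line.

\begin{definition}
A \emph{census} is a vector $\mu=(\mu_0,\dots,\mu_{m-1})$ of nonnegative integers with sum $n$. Its \emph{class} $X_\mu$ consists of the profiles in $\{0,\dots,m-1\}^n$ with $\mu_a$ players at level $a$. An order-$d$ \emph{cylinder} is a subset of a class obtained by prescribing the levels of $d$ players. The sum of a function over such a cylinder is an order-$d$ \emph{reading}, and the list of these is its order-$d$ \emph{report}. A \emph{lottery} is a function with values in $[0,1]$, and a \emph{deterministic rule} has values in $\{0,1\}$.
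\end{definition}

These are the readings of \cite{Fried}; readings of lower order are sums of them. Fix $X=X_\mu$ and let $N=|X|$. Write $\R^X=\bigoplus_\lambda R_\lambda$ for the isotypic decomposition under $S_n$, and $\pi_\lambda$ for the projection onto $R_\lambda$. Only partitions with at most $m$ rows occur, and $\dim R_\lambda=K_{\lambda\mu}f_\lambda$, where $K_{\lambda\mu}$ is the Kostka number and $f_\lambda=\dim S^\lambda$ \cite{Sagan}. Let $V_d$ be the span of the indicators of order-$d$ cylinders in $X$, and put $V_{-1}=0$. Fried's ladder theorem, restricted to $X$, says that
\begin{equation}\label{eq:ladder}
V_d=\bigoplus_{\lambda_1\ge n-d}R_\lambda .
\end{equation}

\begin{lemma}[integrality]\label{lem:int}
The order-$d$ cylinder indicators generate $(V_d)_\Z$. So $p$ has an integer report if and only if $\langle p,f\rangle\in\Z$ for all $f\in(V_d)_\Z$.
\end{lemma}

\begin{proof}
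Murphy's semistandard basis (\cite{Murphy}; see \cite[Theorem~4.9]{Mathas}) is a $\Z$-basis of $\Z^X$ with $K_{\lambda\mu}f_\lambda$ elements for each $\lambda$, each fixed by a Young subgroup of type $\lambda$. If $\lambda_1\ge n-d$, such an element is invariant under the permutations of some $n-d$ players. It is therefore an integer combination of order-$d$ cylinder indicators. By \eqref{eq:ladder} there are $\dim V_d$ such elements. Being part of a basis of $\Z^X$, they generate $(V_d)_\Z$.
\end{proof}

\begin{lemma}[dimensions]\label{lem:dims}
Let $\nu$ be a partition of $n$ with at most $m$ rows and put $x=\nu_1-n/m$. Both $|X_\nu|$ and $f_\nu$ lie between $n^{-C}m^ne^{-m^4x^2/n}$ and $m^ne^{-2x^2/n}$. If $y=n-d-n/m\ge0$, then $\dim V_d\le n^Cm^ne^{-2y^2/n}$.
\end{lemma}

\begin{proof}
Let $H$ be the relative entropy of $\nu/n$ with respect to the uniform distribution. Then $(n+1)^{-m}\le|X_\nu|/(m^ne^{-nH})\le1$. Pinsker's inequality gives $nH\ge2x^2/n$. The $\chi^2$ bound gives $nH\le m^4x^2/n$, since $|\nu_a-n/m|\le mx$. Frobenius's formula
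\begin{equation}\label{eq:frob}
f_\nu=\frac{n!\,\Delta(\ell)}{\prod_b\ell_b!},\qquad \ell_b=\nu_b+m-b,\quad \Delta(\ell)=\prod_{a<b}(\ell_a-\ell_b),
\end{equation}
gives $f_\nu\ge n^{-C}|X_\nu|$, and $f_\nu\le|X_\nu|$ since $S^\nu$ embeds in $\R^{X_\nu}$. Finally, the number of partitions and their multiplicities are at most $n^C$.
\end{proof}

\section{The arithmetic of the ladder}\label{sec:arith}

\emph{The ladder records the dimension of each rung. Rounding also depends on how the rungs sit in the integer lattice. We show that their integer points thin out exponentially as the first row of $\lambda$ grows beyond the largest part of $\mu$.}

Let $S^\lambda_\Z\subseteq\Z^{X_\lambda}$ be the lattice spanned by the polytabloids $e_T$. A single polytabloid can have exponentially large length. The slope of the lattice is much smaller.

\begin{lemma}\label{lem:specht}
If $\lambda\vdash n$ has at most $m$ rows, then $\slope S^\lambda_\Z\le e^{C\sqrt n}$.
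\end{lemma}

The proof is in Appendix~\ref{app:specht}. Order partitions lexicographically, which refines dominance. Put $R_{\ge\lambda}=\bigoplus_{\nu\ge\lambda}R_\nu$, and define the \emph{layer} $\Gamma_\lambda=\pi_\lambda\bigl((R_{\ge\lambda})_\Z\bigr)$, a full lattice in $R_\lambda$.

\begin{proposition}[layers are sparse]\label{prop:layer}
If $t=\lambda_1-\max\mu>0$, every nonzero sublattice of $\Gamma_\lambda$ has slope at least $e^{ct-C\sqrt n}$.
\end{proposition}

\noindent\emph{Proof idea. Each way of filling the columns of $\lambda$ with levels puts a scaled Specht lattice inside the dual layer. The scale is small when columns of equal height are filled in varied ways. The exchange relations show that such fillings span.}

\begin{proof}
Write $(\R^m)^{\otimes n}=\bigoplus_\nu S^\nu\otimes W_\nu$ by Schur--Weyl duality. Give $S^\nu$ the inner product of $\R^{X_\nu}$, and give $W_\nu$ the one that makes this decomposition isometric. Fix a tableau $T$ of shape $\lambda$, with column group $C_T$ and column antisymmetrizer $\kappa_T$.

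A \emph{filling} $\mathbf I$ assigns to each column a set of levels, of size equal to its height, with level $a$ used $\mu_a$ times in all. Let $z_{\mathbf I}=\kappa_T\delta_x$, where the profile $x$ lists these sets increasingly down the columns of $T$. The $z_{\mathbf I}$ are orthogonal integer vectors spanning $\kappa_T\R^X$, of squared length $|C_T|=\|e_T\|^2$. Recall that $\kappa_TS^\nu=0$ unless $\nu\trianglelefteq\lambda$, and that $\kappa_TS^\lambda=\R e_T$ \cite[\S2.4]{Sagan}. So $\pi_\lambda z_{\mathbf I}=e_T\otimes\omega_{\mathbf I}$, where the $\omega_{\mathbf I}$ span the $\mu$-weight space of $W_\lambda$. Moreover, for $f\in(R_{\ge\lambda})_\Z$ we have $\langle\pi_\lambda z_{\mathbf I},\pi_\lambda f\rangle=\langle z_{\mathbf I},f\rangle\in\Z$. Applying $S_n$ gives
\begin{equation}\label{eq:copy}
S^\lambda_\Z\otimes\omega_{\mathbf I}\subseteq\Gamma_\lambda^* .
\end{equation}

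Swapping two columns of $T$ of equal height fixes $e_T$. Hence $\omega_{\mathbf I}$ is unchanged when the sets on columns of equal height are rearranged. If there are $M(\mathbf I)$ distinct rearrangements, the average of the corresponding orthogonal vectors has squared length $|C_T|/M(\mathbf I)$. Its projection is $e_T\otimes\omega_{\mathbf I}$, so $\|\omega_{\mathbf I}\|^2\le1/M(\mathbf I)$.

Put $s=\lfloor t/(m2^{m+1})\rfloor$. We claim that the $\omega_{\mathbf I}$ with $M(\mathbf I)\ge2^s$ span the weight space. This is clear if $s=0$, so let $s\ge1$. Call a filling \emph{mixed} if, among the columns of some height, at least $s$ carry a given set and at least $s$ do not. A mixed filling has $M(\mathbf I)\ge\binom{2s}s\ge2^s$.

Consider a filling that is not mixed. Call a height $i$ \emph{frequent} if at least $2^{m+1}s$ columns have that height. Some set $I_i$ then occurs on at least $2s$ of them, and so on all but fewer than $s$ of them. Altogether fewer than $m2^{m+1}s\le t$ columns have an infrequent height or fail to carry their set $I_i$. If the sets $I_i$ were nested, some level would occur more than $\lambda_1-t=\max\mu$ times. So there are frequent heights $i<j$ and a level $a\in I_i\setminus I_j$.

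The map $z_{\mathbf I}\mapsto\omega_{\mathbf I}$ is the $\mu$-weight part of the quotient map from the tensor product of the column exterior powers onto the Schur module $W_\lambda$. It therefore obeys the exchange relation \cite[\S8.1]{Fulton}
\[
\omega(\dots,I_j,\dots,I_i,\dots)=\sum_{b\in I_j\setminus I_i}\pm\,\omega(\dots,I_j-b+a,\dots,I_i-a+b,\dots).
\]
Apply it to $s$ disjoint pairs of columns carrying $(I_j,I_i)$. In each resulting filling, at least $s$ columns of height $i$ carry $I_i$ and at least $s$ do not. All of these fillings are mixed, and the claim follows.

Thus $R_\lambda$ is spanned by lattices \eqref{eq:copy} of slope at most $\tau=2^{-s/2}\slope S^\lambda_\Z$. Each is irreducible under $S_n$. By Lemma~\ref{lem:dense}(iv) and (ii), each lies in $(\Gamma_\lambda^*)^{[\tau]}$, which is therefore all of $\Gamma^*_\lambda$. Now use Lemma~\ref{lem:dense}(iii) and Lemma~\ref{lem:specht}.
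\end{proof}

\begin{corollary}\label{cor:det}
Let $-1\le d\le d'$ and $t=n-d'-\max\mu>0$. Every rational subspace $A$ with $V_d\subseteq A\subseteq V_{d'}$ satisfies
\[
\det A_\Z\ge e^{(ct-C\sqrt n)(\dim A-\dim V_d)}\det(V_d)_\Z .
\]
\end{corollary}

\begin{proof}
Filter $A_\Z$ by the spaces $R_{\ge\lambda}$, starting from $V_d$, which is one of them or zero. The determinant ratio at the step $\lambda$ is the determinant of the projection of $A_\Z\cap R_{\ge\lambda}$ orthogonally to the preceding step. Applying $\pi_\lambda$ to that projection is injective, cannot increase the determinant, and produces a sublattice of $\Gamma_\lambda$. Multiply the bounds of Proposition~\ref{prop:layer}.
\end{proof}

\section{Rounding under a transitive group}\label{sec:round}

\emph{This section uses nothing about players or levels. It turns a determinant bound like Corollary~\ref{cor:det} into exact rounding. All constants in it are absolute.}

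\begin{theorem}[rounding]\label{thm:round}
There is a constant $C_0$ with the following property. Let a group $G$ act transitively on a set $X$ of $N\ge C_0$ points. Let $V\subseteq U\subseteq\R^X$ be invariant rational subspaces, with $V$ of dimension $r\ge1$ and spanned by $0/1$ vectors. Suppose that, for some $\beta>0$,
\begin{enumerate}
\item[(a)] $\dim U\le\beta N$;
\item[(b)] every nonzero invariant subspace of $U^\perp$ has dimension at least $r\log N$;
\item[(c)] $\det A_\Z\ge\beta^{-(\dim A-r)/2}\det V_\Z$ for every rational $A$ with $V\subseteq A\subseteq U$.
\end{enumerate}
Let $\varepsilon\ge C_0\beta\log^6N$, and let $p\in[\varepsilon,1-\varepsilon]^X$ satisfy $\langle p,f\rangle\in\Z$ for all $f\in V_\Z$. Then $p$ is a convex combination of vectors $y\in\{0,1\}^X$ with $y-p\perp V$.
\end{theorem}

We keep these hypotheses through the section. By transitivity, $\|P_Ve_x\|^2=r/N\le\beta$ for each coordinate vector $e_x$, and likewise $\|P_Ue_x\|^2\le\beta$. A \emph{random set of density $b$} contains each point independently with probability $b$.

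\subsection{Random sets have enough relations}

For $Y\subseteq X$, let $L_Y=V^\perp\cap\Z^Y$ be the lattice of integer relations supported on $Y$. Put
\[
\tau=e^2,\qquad P(Y)=L_Y^{[\tau]},\qquad \beta_1=C_1\beta\log^3N,
\]
with $C_1$ a large constant. By Lemma~\ref{lem:dense}(ii), $P(Y)$ increases with $Y$. Call $Y$ \emph{good} if
\begin{enumerate}
\item[(G1)] $\|f|_Y\|^2\ge\frac12\beta_1\|f\|^2$ for all $f\in V$;
\item[(G2)] every $f\in V$ that is integer on $Y$ is integer on $X$;
\item[(G3)] $P(Y)=L_Y$.
\end{enumerate}

\begin{proposition}\label{prop:good}
A random set of density at least $\beta_1$ is good with probability at least $1-N^{-4}$.
\end{proposition}

\noindent\emph{Proof idea. The functions annihilated by $P(Y)$ form a small space, and they extend canonically to all of $X$. Independent samples give independent such spaces, whose intersection is forced into $U$ by (b). Inside $U$, (c) leaves only $V$.}

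\begin{proof}
\emph{Step 1: each point is reached.} Say that $Y$ \emph{reaches} $x$ if, for some $a\in\Z^Y$, the vector $e_x-a$ lies in $V^\perp$ and within distance $2$ of $\spn P(Y)$. This is an increasing property of $Y$. It holds when $x\in Y$, with $a=e_x$. Call $Y$ \emph{complete} if it reaches every point. Define
\[
\Psi(Y)=\min_{L\subseteq L_Y}\psi_Y(L),\qquad \psi_Y(L)=\log\det L+|Y|-\rk L .
\]
The space $V|_Y$ is spanned by $0/1$ vectors, so Hadamard's inequality gives $\det L_Y\le N^{r/2}$. Also $|Y|-\rk L_Y\le r$. With $h=r\log N$ we obtain
\begin{equation}\label{eq:h}
\log\det L_Y+2(|Y|-\rk L_Y)\le h,\qquad 0\le\Psi(Y)\le h .
\end{equation}

Let $x\notin Y$, let $L$ attain $\Psi(Y\cup x)$, and put $L'=L\cap\Z^Y$. If $L'=L$, then $\Psi(Y\cup x)\ge\Psi(Y)+1$. Otherwise $L=L'+\Z z$ with $z(x)\ge1$, and
\[
\Psi(Y\cup x)=\psi_Y(L')+\log\dist(z,\spn L'),\qquad \dist(z,\spn L')\ge z(x).
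\]
In particular $\Psi$ is nondecreasing. Suppose $\Psi(Y\cup x)-\Psi(Y)<1/2$. Then the second case holds, the distance is below $2$, $z(x)=1$, and $\psi_Y(L')<\Psi(Y)+1/2$. If $L'\not\subseteq P(Y)$, Lemma~\ref{lem:dense}(i) would give $\psi_Y(L'\cap P(Y))<\psi_Y(L')-1<\Psi(Y)$. So $L'\subseteq P(Y)$, and $Y$ reaches $x$.

For $Y$ random of density $b$, transitivity gives
\[
\frac{d}{db}\E\Psi(Y)=N\,\E[\Psi(Y\cup x)-\Psi(Y\setminus x)] .
\]
By \eqref{eq:h}, the last expectation is at most $1/10$ for some $b\le10h/N$. By Markov's inequality, a random set of density $10h/N$ reaches any given point with probability at least $4/5$. Taking a union of $O(\log N)$ such sets, a random set of density $\beta_2=O(\beta\log^2N)$ is complete with probability at least $1-N^{-6}$.

\emph{Step 2: a global space.} For complete $Y$, let $A(Y)\subseteq\R^X$ consist of the functions orthogonal to $P(Y)$ and to all vectors $e_x-a$ as in Step~1. This is a rational space containing $V$. It decreases as $Y$ grows, and $A(gY)=gA(Y)$ for $g\in G$.

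Two choices $a,a'$ for the same $x$ differ by a vector of $L_Y$ within distance $4<\tau$ of $\spn P(Y)$. By Lemma~\ref{lem:dense}(ii), $a-a'\in P(Y)$. So each function on $Y$ orthogonal to $P(Y)$ has exactly one extension in $A(Y)$, given by $f(x)=\langle a,f|_Y\rangle$. The extension of an integer function is integer. This proves (G2). Since $P(Y)$ is a minimizer and has determinant at least $1$, \eqref{eq:h} also gives
\[
\dim A(Y)=|Y|-\rk P(Y)\le h/2 .
\]

\emph{Step 3: the space lies in $U$.} Let $Y_1,\dots,Y_k$ be independent random sets of density $\beta_2$, and condition on all of them being complete. The spaces $B_i=P_{U^\perp}A(Y_i)$ are independent, with $G$-invariant laws. The operator $\E P_{B_i}$ on $U^\perp$ is positive semidefinite, commutes with $G$, and has trace at most $h/2$. By (b), each of its eigenspaces has dimension at least $h$, so its norm is at most $1/2$. For any fixed subspace $B\subseteq U^\perp$,
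\[
\E\dim(B\cap B_i)\le\E\operatorname{tr}(P_BP_{B_i})\le\tfrac12\dim B .
\]
Hence $\bigcap_iB_i=0$ except with probability $2^{-k}N$. In that event $A(Y_1\cup\dots\cup Y_k)\subseteq U$. Take $k=\lceil7\log_2N\rceil$. For $C_1$ large, a random set $Y$ of density at least $\beta_1$ is then complete and satisfies $A(Y)\subseteq U$, except with probability $N^{-5}$.

\emph{Step 4: the space is $V$.} By matrix Chernoff, the inequality in (G1) holds for all $f\in U$, except with probability $N^{-5}$. Put $j=\dim A(Y)-r=\rk L_Y-\rk P(Y)$. By Step~2, restriction to $Y$ identifies $A(Y)_\Z$ and $V_\Z$ with the orthogonal complements in $\Z^Y$ of $P(Y)$ and $L_Y$. So $\det P(Y)/\det L_Y$ is the determinant of $A(Y)_\Z/V_\Z$ in the quotient norm induced by $\|f|_Y\|$. That norm is at least $\sqrt{\beta_1/2}$ times the usual quotient norm. By (c),
\[
\frac{\det P(Y)}{\det L_Y}\ge\Bigl(\frac{\beta_1}{2\beta}\Bigr)^{j/2}\ge1 .
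\]
Lemma~\ref{lem:dense}(i) now forces $P(Y)=L_Y$.
\end{proof}

\subsection{Exact halving}

For $\theta\in V$ and $Y\subseteq X$, define
\[
\En_Y(\theta)=\sum_{x\in Y}\dist(\theta(x),\Z)^2,\qquad Q(\rho)=\{u\in V:\|u\|_\infty\le\rho\},\qquad \eta=\frac1{20\log N}.
\]

\begin{lemma}[covering]\label{lem:cover}
Let $Y$ be good and $s>0$. The set $\{\theta\in V:\En_Y(\theta)\le s\}$ is covered by at most $\exp(C_2s\log^2N)$ translates of $Q(\eta)+V_\Z$, where $C_2\ge1$ is a constant. If $s<\tau^{-2}$, it is contained in $Q(\eta)+V_\Z$.
\end{lemma}

\begin{proof}
We begin with the usual greedy covering of a Euclidean ball. Let $k_x=(N/r)P_Ve_x$, so that $\|k_x\|^2=N/r$ and $\langle u,k_x\rangle=(N/r)u(x)$ for $u\in V$. If $|u(x)|>\eta$, then adding one of $\pm\eta k_x$ reduces $\|u\|^2$ by at least $\eta^2/\beta$. If $\|u|_Y\|^2\le4s$, then $\|u\|^2\le8s/\beta_1$ by (G1). Such a $u$ enters $Q(\eta)$ after at most $8s\beta/(\beta_1\eta^2)\le s$ steps. So all such $u$ are covered by $(2N+1)^s$ translates of $Q(\eta)$, and they lie in $Q(\eta)$ if $s<1$.

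Now write $\theta|_Y=f+\zeta$ with $f\in\Z^Y$ and $\|\zeta\|^2\le s$. The projection of $f$ onto $\spn L_Y$ equals that of $-\zeta$. It is thus a vector of $L_Y^*$ of squared length at most $s$. By (G3) and Lemma~\ref{lem:dense}(iii), all sublattices of $\tau L_Y^*$ have determinant at least $1$. By reverse Minkowski there are at most $\frac32\exp(O(s\log^2N))$ possible projections. If $s<\tau^{-2}$, only $0$ is possible.

If $\theta$ and $\theta'$ give the same projection, then $f-f'\in V|_Y$. By (G2), $\theta-\theta'$ is congruent modulo $V_\Z$ to some $u$ with $u|_Y=\zeta-\zeta'$. The first paragraph applies to $u$. When $s<\tau^{-2}$, take $\theta'=0$.
\end{proof}

Put $M=\lceil2C_2\log^2N\rceil$.

\begin{proposition}[halving]\label{prop:half}
Suppose $B\subseteq X$ contains $M$ disjoint good sets, and $\langle\one_B,f\rangle$ is even for every $f\in V_\Z$. Then there is $\sigma\in\{\pm1\}^B$ which, extended by zero, is orthogonal to $V$.
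\end{proposition}

\noindent\emph{Proof idea. The number of signings is a Fourier integral whose main term is positive. We never evaluate that term. Instead, Pr\'ekopa--Leindler compares every other region directly with it.}

\begin{proof}
By the parity assumption, $\theta\mapsto e^{\pi i\langle\sigma,\theta\rangle}$ is a character of the torus $V/V_\Z$ for each signing $\sigma$. It is trivial exactly when $\sigma\perp V$. Averaging over $\sigma$, it suffices to show that
\begin{equation}\label{eq:fourier}
\int_{V/V_\Z}\prod_{x\in B}\cos\pi\theta(x)\,d\theta>0 .
\end{equation}
Let $g$ be the absolute value of the integrand. The set $Q(1/8)$ injects into the torus and contributes $I=\int_{Q(1/8)}g>0$.

For real $a$ and $|u|\le1/8$,
\[
|\cos\pi(a+u)\cos\pi(a-u)|=|\cos^2\pi u-\sin^2\pi a|\le e^{-4\dist(a,\Z)^2}\cos^2\pi u .
\]
Indeed, the ratio of the middle expression to $\cos^2\pi u$ is at most $\max\{1-\sin^2\pi a,\tan^2(\pi/8)\}$. Moreover $|\sin\pi a|\ge2\dist(a,\Z)$ and $\tan^2(\pi/8)<e^{-1}$. Therefore
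\begin{equation}\label{eq:mid}
g(\theta)g(\theta')\le g\Bigl(\frac{\theta-\theta'}2\Bigr)^2\exp\Bigl(-4\En_B\Bigl(\frac{\theta+\theta'}2\Bigr)\Bigr)
\qquad\text{if }\frac{\theta-\theta'}2\in Q(1/8).
\end{equation}

Let $s_j=2^{-j}N$, and let $k$ be least with $s_k<M/\tau^2$. Then $(k+1)\eta\le1/8$. Define the periodic sets
\[
\Omega_j=\{\theta:\En_B(\theta)\le s_j\}+Q(j\eta),
\]
so that $\Omega_0=V$. If $\En_B(\theta)\le s_j$, one of the $M$ good sets has $\En_Y(\theta)\le s_j/M$. By Lemma~\ref{lem:cover}, $\Omega_j$ is covered modulo $V_\Z$ by at most $Me^{s_j/2}$ translates of $Q((j+1)\eta)$. Also $\Omega_k\subseteq Q(1/8)+V_\Z$.

Let $j<k$, and let $S$ be one of these translates with $\Omega_{j+1}$ removed. For $\theta,\theta'\in S$, the point $\theta$ differs from their midpoint by an element of $Q((j+1)\eta)$. Since $\theta\notin\Omega_{j+1}$, the midpoint has $\En_B>s_{j+1}$. Apply Pr\'ekopa--Leindler to $g\one_S$, its reflection in the origin, and $e^{-2s_{j+1}}g\one_{Q(1/8)}$. By \eqref{eq:mid}, it gives $\int_Sg\le e^{-s_j}I$.

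The complement of $Q(1/8)$ in the torus is covered by the sets $\Omega_j\setminus\Omega_{j+1}$ with $j<k$. Its contribution to \eqref{eq:fourier} has absolute value at most
\[
I\sum_{j<k}Me^{-s_j/2}\le I\,kMe^{-M/(2\tau^2)}<I .\qedhere
\]
\end{proof}

\subsection{From halving to rounding}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $K$ be the convex hull of $\{y\in\{0,1\}^X:y-p\perp V\}$. We first prove the following approximate statement:
\begin{equation}\label{eq:approx}
\text{if }p'\in[\varepsilon/2,1-\varepsilon/2]^X\text{ and }p'-p\perp V,\text{ some }q\in K\text{ has }\|q-p'\|_\infty\le\varepsilon/4 .
\end{equation}
Note that $\varepsilon\ge\beta\ge1/N$. Put $J=\lceil\log_2(200N^2)\rceil$ and $\delta=2JM\beta_1$. For $C_0$ large, $\delta\le\varepsilon/20$.

\emph{Reserving sets.} Independently place each point in a set $F$ with probability $1/2$, in $Y_{j,i}$ with probability $\beta_1$ for each $1\le j\le J$ and $1\le i\le M$, and otherwise in a remainder. Define $z^0=p'$ on $F$ and $z^0=2^{-j}$ on $Y_{j,i}$. On the remainder choose the value of $z^0(x)$ so that $\E[z^0(x)\mid x\notin F]=p'(x)$. This value is within $2\delta\le\varepsilon/10$ of $p'(x)$. Given $F$, the coordinates of $\xi=z^0-p'$ are independent and centered, bounded by $1$, and of variance at most $\varepsilon$.

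By Proposition~\ref{prop:good} and matrix Chernoff, except with probability $N^{-3}$ all the sets $F$ and $Y_{j,i}$ are good, and the operator $\Sigma:f\mapsto P_V(\one_Ff)$ on $V$ dominates $\frac14I$.

\emph{Restoring the moments.} Set $z^1=z^0-\one_F\Sigma^{-1}P_V\xi$. Then $z^1-p\perp V$. The correction at $x\in F$ is $-\langle a,\xi\rangle$, where $a=\Sigma^{-1}P_Ve_x$ satisfies $\|a\|^2\le16\beta$ and $\|a\|_\infty\le4\beta$. By Bernstein's inequality, conditionally on $F$, it exceeds $\varepsilon/20$ in absolute value with probability at most $2e^{-\Omega(\varepsilon/\beta)}\le N^{-5}$. So, outside an event of total probability $N^{-2}$, all the properties above hold and $\|z^1-z^0\|_\infty\le\varepsilon/20$. Call this \emph{success}, and assume it.

\emph{Clearing denominators.} Round $2^Jz^1$ to the nearest integers outside $F$. This changes nothing on the $Y_{j,i}$, and adds a vector $\zeta$ with $\|\zeta\|\le\sqrt N$. Subtract $\one_F\Sigma^{-1}P_V\zeta$, which has length at most $4\sqrt N$, to restore the moments. The resulting vector pairs integrally with $V_\Z$. Hence its restriction to $F$ pairs integrally with $V_\Z|_F$, which by (G2) is the primitive lattice $V|_F\cap\Z^F$. That restriction therefore lies in $\Z^F+\spn L_F$. By (G3), Lemma~\ref{lem:dense}(iii) and transference, it can be moved to an integer point along $\spn L_F$ by a distance at most $\tau N/2$.

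The total change is at most $10N$. Dividing by $2^J$ gives $z\in2^{-J}\Z^X$ with
\[
z-p\perp V,\qquad z=2^{-j}\text{ on }Y_{j,i},\qquad \|z-z^0\|_\infty\le\varepsilon/10 .
\]
In particular $z\in[0,1]^X$.

\emph{Removing digits.} Suppose $j\ge1$ and $z\in2^{-j}\Z^X\cap[0,1]^X$ satisfies $z-p\perp V$, and equals $2^{-j'}$ on $Y_{j',i}$ for all $j'\le j$. Let $B$ be the set where $2^jz$ is odd. It contains $Y_{j,1},\dots,Y_{j,M}$. For $f\in V_\Z$,
\[
\langle\one_B,f\rangle\equiv\langle2^jz,f\rangle=2^j\langle p,f\rangle\equiv0\pmod2 .
\]
Take $\sigma$ from Proposition~\ref{prop:half}. Both vectors $z\pm2^{-j}\sigma$ satisfy the same conditions with $j-1$ in place of $j$, and $z$ is their midpoint. Descending from $j=J$ shows that our original $z$ lies in $K$.

Since $\E z^0=p'$, the point $q=\E[z\mid\text{success}]\in K$ is within $\varepsilon/10+2N^{-2}\le\varepsilon/4$ of $p'$. This proves \eqref{eq:approx}.

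\emph{Removing the error.} Suppose $p\notin K$. Choose a linear functional $\phi$ with $\phi(p)>\max_K\phi$. Let $u$ maximize $\phi$ on $\{u\in V^\perp:\|u\|_\infty\le1\}$, so that $\phi(u)\ge0$. Apply \eqref{eq:approx} to $p'=p+\varepsilon u/2$. Since $q-p'\in V^\perp$, we get $\phi(q)\ge\phi(p')-\varepsilon\phi(u)/4\ge\phi(p)$, a contradiction.
\end{proof}

\section{The implementation theorem and its limit}\label{sec:main}

\emph{We return to census classes and combine the two halves. The same determinant bound then shows where implementation breaks down.}

\begin{theorem}[implementation]\label{thm:main}
For every $m\ge2$ there is $C_m\ge2$ such that the following holds for all sufficiently large $n$. Suppose
\[
w\ge\sqrt{n\log n},\qquad \max\mu\le\frac nm+w,\qquad 0\le d\le n-\frac nm-C_mw ,
\]
and let $p:X_\mu\to[\varepsilon,1-\varepsilon]$ with $\varepsilon=e^{-w^2/n}$. The following are equivalent.
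\begin{enumerate}
\item[(i)] Every order-$d$ reading of $p$ is an integer.
\item[(ii)] Some deterministic rule on $X_\mu$ has the same order-$d$ report as $p$.
\item[(iii)] $p$ is a convex combination of deterministic rules, each with the same order-$d$ report as $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Only (i)$\Rightarrow$(iii) needs proof. Apply Theorem~\ref{thm:round} with $G=S_n$,
\[
V=V_d,\qquad U=V_{d'},\qquad d'=\lfloor n-n/m-bw\rfloor,\qquad \beta=\frac{\varepsilon}{C_0\log^6N}.
\]
We choose $b$ large in terms of $m$, and then $C_m$ large in terms of $b$. Since $w\le n/C_m$, the class has exponential size. Since $w^2/n\ge\log n$ and $\log N\le n\log m$, any factor polynomial in $n$ or in $\log N$ is at most $e^{Cw^2/n}$. In particular $\beta\ge e^{-Cw^2/n}$.

Lemma~\ref{lem:dims} gives $\dim U/N\le n^Ce^{-(2b^2-m^4)w^2/n}$, which proves (a) for large $b$. Corollary~\ref{cor:det} applies with $t\ge(b-1)w$. As $w\ge w^2/n$ and $w\ge\sqrt n$, it proves (c) for large $b$. Each constituent of $U^\perp$ has $\lambda_1<n/m+bw$, hence dimension at least $n^{-C}m^ne^{-m^4b^2w^2/n}$. On the other hand $\dim V\le n^Cm^ne^{-2C_m^2w^2/n}$. This proves (b) for large $C_m$. Lemma~\ref{lem:int} turns (i) into the required integrality condition.
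\end{proof}

A census class is an antichain in the level order. So each deterministic rule obtained here extends to a monotone rule on all profiles.

\begin{theorem}[sharpness]\label{thm:sharp}
For every $m\ge2$ there is $c_m>0$ such that the following holds for large $n$. Let the parts of $\mu$ differ by at most one, and let $d=n-\lceil n/m\rceil-\lfloor c_m\sqrt{n\log n}\rfloor$. Lotteries $X_\mu\to[1/4,3/4]$ produce at least $(2e)^N$ distinct integer reports of order $d$. At most a fraction $e^{-N}$ of these belong to deterministic rules.
\end{theorem}

\begin{proof}
Put $V=V_d$, $r=\dim V$ and $t=\lfloor c_m\sqrt{n\log n}\rfloor$. By \eqref{eq:ladder} and the RSK correspondence, $r/N$ is the probability that a uniform word in $X_\mu$ has a weakly increasing subsequence of length $n-d$. Consider the subword of zeros and ones, and let $H$ count the zeros in its first half. Those zeros, followed by the ones in the second half, form such a subsequence of length $2H-O(1)$. The variable $H$ is hypergeometric with mean $n/(2m)+O(1)$. Stirling's formula gives $\Pr(H=j)\ge cn^{-1/2}e^{-C(j-\E H)^2/n}$ for $|j-\E H|\le n^{2/3}$. Summing over $\sqrt n$ values of $j$ yields $r/N\ge ce^{-Ct^2/n}\ge n^{-1/4}$, if $c_m$ is small.

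By Corollary~\ref{cor:det}, starting from $V_{-1}$, all sublattices of $V_\Z$ have slope at least $\rho=e^{c\sqrt{n\log n}}$. Let $\Lambda=V_\Z^*\subseteq V$. Distinct elements of $\Lambda$ have distinct integer reports. Reverse Minkowski gives $\sum_{f\in V_\Z\setminus0}e^{-\pi\|f\|^2/n^2}\le1/2$. By Poisson summation, for every $a\in V$,
\[
\tfrac12n^{-r}\det V_\Z\le\sum_{p\in\Lambda}e^{-\pi n^2\|p-a\|^2}\le\tfrac32n^{-r}\det V_\Z .
\]
Sample $p\in\Lambda$ with these weights, taking $a=\frac12\one$. Each point has probability at most $2(n/\rho)^r$. Completing the square and using the display twice gives $\E e^{\langle p-a,y\rangle}\le3e^{\|y\|^2/(4\pi n^2)}$ for $y\in V$. Taking $y$ proportional to $P_Ve_x$, we obtain
\[
\Pr(\|p-a\|_\infty>1/4)\le6Ne^{-\pi n^2/16}<1/2 .
\]
So $\Lambda\cap[1/4,3/4]^X$ has at least $\frac14(\rho/n)^r\ge e^{cNn^{1/4}}$ points. There are only $2^N$ deterministic rules.
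\end{proof}

\section{Application: false fairness}\label{sec:fair}

\emph{We now determine, up to lower-order terms, how strong an audit must be to prove that a voting rule treats voters alike.}

A \emph{voting rule} is a nonconstant monotone map $v:\{0,\dots,m-1\}^n\to\{0,1\}$. It is \emph{anonymous} if it is $S_n$-invariant. Call it \emph{$d$-fair} if relabeling the voters never changes its order-$d$ report. Equivalently, $v$ has the same report as its $S_n$-average $\bar v$. Every linear anonymous power index gives all voters of a $1$-fair rule the same score. For a $d$-fair rule, the same holds for all coalitions of a given size at most $d$, under every linear anonymous interaction index of that order.

Let $\Phi(n,m)$ be the least $d$ such that every $d$-fair voting rule is anonymous. By \eqref{eq:ladder}, $\Phi(n,m)\le n-\lceil n/m\rceil$.

\begin{theorem}[false fairness]\label{thm:fair}
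Fix $m\ge2$, let $n$ be large, and let $q$ be a prime power with $n/m+C_m\sqrt{n\log n}\le q\le n$. There is an $(n-q)$-fair voting rule that is invariant under no nonidentity permutation of the voters. It differs from every anonymous rule on at least a fraction $c/\sqrt n$ of all profiles. Consequently
\[
\Phi(n,m)=\Bigl(1-\frac1m\Bigr)n-O(n^{0.525}),
\]
and the error is $O(\sqrt{n\log n})$ for infinitely many $n$.
\end{theorem}

\noindent\emph{Proof idea. Use majority by total score, and break ties with a coin whose bias makes every reading an integer. Then replace the coin by a deterministic rule close to a random one.}

\begin{proof}
Let $Z$ be the set of profiles with level sum $\lfloor(m-1)n/2\rfloor$. Set $v=1$ for larger sums and $v=0$ for smaller sums. Any choice of values on $Z$ gives a voting rule. Call a class \emph{central} if $\max\mu\le n/m+\sqrt{n\log n}$. The set $Z$ has measure at least $c/\sqrt n$, and the noncentral classes have total measure at most $m/n^2$ by Hoeffding's inequality. Set $v=0$ on the noncentral classes in $Z$.

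Let $X$ be a central class in $Z$, and put $V=V_{n-q}$. Let $\ell$ be the prime dividing $q$, and let $a=\lfloor\ell/2\rfloor/\ell\in[1/3,1/2]$. A nonempty cylinder of order $n-q$ has size $q!/\prod_b\nu_b!$, with every $\nu_b\le\max\mu<q$. This is divisible by $\ell$, because $(\sum z_b)^q\equiv\sum z_b^q\pmod\ell$. So the constant lottery $a$ has an integer report.

Choose $y_0\in\{0,1\}^X$ with independent coordinates of mean $a$. The proof of Theorem~\ref{thm:main} shows that $\dim V/N\le\log^{-6}N$. By Hoeffding's inequality, $\|P_V(y_0-a)\|_\infty\le1/1000$ with probability tending to one.

A permutation $\sigma\ne1$ fixes at most a fraction $\max\mu/n\le2/3$ of $X$, since a fixed profile has equal levels at some specified pair of voters. So there are at least $N/9$ disjoint pairs $\{x,\sigma x\}$ with $x\neq\sigma x$. On each pair, $y_0$ takes different values with probability at least $4/9$. As $N$ is exponential in $n$, a union bound shows that, with probability tending to one, this happens on at least $N/30$ pairs for every $\sigma\ne1$. Fix $y_0$ with both properties and put
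\[
p=a+\tfrac{99}{100}P_{V^\perp}(y_0-a).
\]
Then $p$ has the report of $a$, takes values in $[1/500,1-1/500]$, and satisfies $\|p-y_0\|_\infty\le1/100$. The function $y\mapsto\|y-y_0\|_1$ is affine on $[0,1]^X$. By Theorem~\ref{thm:main}(iii), some deterministic $y$ with that report has $\|y-y_0\|_1\le N/100$. It is invariant under no $\sigma\ne1$. Set $v=y$ on $X$.

On each class, $v$ now has the report of a constant, so it is $(n-q)$-fair. On each central class in $Z$ it has density $a$, so it differs from any constant rule on at least a third of the class. Finally, every interval $[x-x^{0.525},x]$ with $x$ large contains a prime \cite{BHP}. For the last assertion, choose a prime $q$ first, and then the largest admissible $n$.
\end{proof}

\begin{remark}[the distance is optimal]
Every $d$-fair voting rule with $d\geq1$ is within $C\sqrt n/d$ of an anonymous rule. This follows from the influence argument of Bshouty and Tamon \cite{BT}. The function $v-\bar v$ is orthogonal to all functions of $d$ voters, and averaging over $S_n$ respects the Efron--Stein degree. Therefore, under the uniform measure,
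\[
\E(v-\bar v)^2\le\frac1d\sum_i\E\operatorname{Var}_iv\le\frac1d\operatorname{Cov}\Bigl(v,\sum_ix_i\Bigr)\le\frac{C\sqrt n}d ,
\]
where the middle step uses monotonicity. Rounding $\bar v$ gives the anonymous rule. For $d$ proportional to $n$, this matches Theorem~\ref{thm:fair}.
\end{remark}

\begin{proposition}[prime powers are necessary]\label{prop:primes}
Let $k\le n$ and $g=mk-n$, with $0\le g\le k/3$. If there is no prime power in $(k-g,k]$, then $\Phi(n,m)\le n-k$.
\end{proposition}

\begin{proof}
Let $v$ be $(n-k)$-fair. A class with $\max\mu\ge k$ is fully visible, so $v$ is constant on it. In any other class, $g\ge1$ and every $\mu_a\ge k-g$. For each $j$ with $g\le j\le k-g$, some cylinder then leaves exactly $j$ zeros and $k-j$ ones unassigned, and has size $\binom kj$. If $v$ is not constant on the class, a prime $\ell$ divides the denominator of its density. By fairness, $\ell$ divides all these binomial coefficients.

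Write $k$ as a sum of powers of $\ell$ according to its base-$\ell$ digits. The largest summand is at most $k-g$. If it is at least $g$, take it as $j$. Otherwise some partial sum $j$ lies in $[g,2g)$. In both cases $g\le j\le k-g$, and Lucas's theorem gives $\ell\nmid\binom kj$, a contradiction.
\end{proof}

An error term $O(\sqrt{n\log n})$ valid for \emph{all} $n$ in Theorem~\ref{thm:fair} would therefore put a prime power within $O(\sqrt{x\log x})$ of every $x$. That is stronger than the bound $O(\sqrt x\log x)$ known to follow from the Riemann hypothesis.

\section{Discussion and open problems}

The ladder says which real games an audit distinguishes. On nearly balanced classes, and until $O(\sqrt{n\log n})$ rungs from the top, interior integer reports carry no further constraint from the requirement that outcomes be yes or no. Several questions remain. Theorems~\ref{thm:main} and~\ref{thm:sharp} leave a constant factor in the location of the transition. Strongly unbalanced classes need a finer estimate than Proposition~\ref{prop:layer}, because the loss $e^{C\sqrt n}$ can then exceed the gain. The same issue arises when $m$ grows with $n$, where the classes approach the symmetric group itself. Finally, Proposition~\ref{prop:half} is an existence statement. We do not know whether the signing, and with it a falsely fair rule, can be found in time polynomial in $m^n$.

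\appendix

\section{Deferred proof}\label{app:specht}

\begin{proof}[Proof of Lemma~\ref{lem:specht}]
Group the columns of $\lambda$ by height into at most $m$ rectangles, and reserve a set of players for each. The polytabloids respecting this assignment generate a sublattice isometric to the tensor product of the Specht lattices of the rectangles. Slopes multiply under tensor products. By Lemma~\ref{lem:dense}(iv), it suffices to treat a rectangle $\lambda$ with $i\le m$ rows and $n$ cells. For $i=1$ the slope is $1$, so let $i\ge2$.

For a standard tableau $T$, let $\nu(s)$ be the shape formed by its entries $1,\dots,s$. Put $\ell_b(s)=\nu_b(s)+i-b$, and let $b_s$ be the row containing $s$. The branching formula of James and Murphy \cite{JM} for the Gram determinant, iterated, reads
\[
(\det S^\lambda_\Z)^2=\prod_{T}\ \prod_{s=1}^n\ \prod_{a<b_s}\Bigl(1+\frac1{\ell_a(s)-\ell_{b_s}(s)}\Bigr),
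\]
the first product running over standard tableaux of shape $\lambda$. Hence, for uniformly random $T$,
\begin{equation}\label{eq:gaps}
2\log\slope S^\lambda_\Z\le\sum_{s=1}^n\sum_{a<b}\E\frac1{\ell_a(s)-\ell_b(s)} .
\end{equation}

We have $\Pr(\nu(s)=\nu)=f_\nu f_{\nu^c}/f_\lambda$, where $\nu^c$ is the complement of $\nu$ in the rectangle, rotated by a half turn. The shapes $\nu$ and $\nu^c$ have the same gaps $\ell_a-\ell_b$, up to reordering. So the terms of \eqref{eq:gaps} for $s$ and $n-s$ agree, and we may assume $0\le s\le n/2$.

Put $\alpha=\binom i2$, so that $\sum_b\ell_b=s+\alpha$. Let $\mathrm{Mult}(\ell)$ be the probability of the counts $\ell$ in $s+\alpha$ uniform trials with $i$ outcomes. Formula \eqref{eq:frob}, with $i$ rows, and Stirling's formula give
\[
f_\nu\le\frac{C\,i^s\Delta(\ell)}{(s+1)^{\alpha}}\,\mathrm{Mult}(\ell),\qquad
f_{\nu^c}\le\frac{C\,i^{n-s}\Delta(\ell)}{n^{\alpha+(i-1)/2}},\qquad
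f_\lambda\ge\frac{c\,i^n}{n^{\alpha+(i-1)/2}} .
\]
Thus $\Pr(\nu(s)=\nu)\le C(s+1)^{-\alpha}\Delta(\ell)^2\,\mathrm{Mult}(\ell)$. The expression $\Delta(\ell)^2/(\ell_a-\ell_b)$ is a product of $2\alpha-1$ differences of counts. Under $\mathrm{Mult}$, each difference is $O(\sqrt{s+1})$ in every fixed $L^k$ norm. H\"older's inequality gives
\[
\E\frac1{\ell_a(s)-\ell_b(s)}\le C(s+1)^{-\alpha}(s+1)^{\alpha-1/2}=\frac C{\sqrt{s+1}} .
\]
Summing in \eqref{eq:gaps} proves the lemma.
\end{proof}

\end{document}
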